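# The Memory Cost of Online ARIMA Prediction under Adversarial Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms for ARIMA$(k,d,q)$ prediction replace the moving average part by a long autoregressive window. The window grows without bound as the stability margin $\gamma$ of the moving average coefficients tends to zero. In this paper, we determine how much memory is actually needed. We consider the squared loss, a bounded differenced series, adversarial noise, and the coefficient condition of Liu et al. (2016), written as $\sum_j|\beta_j|e^{\gamma j}<1$ with $0\le\gamma\le1$. For $3\le q\le k\le T^{1/100}$, the number of bits that a deterministic learner of the differenced series must carry between rounds is

$$\Theta\Big(k\log T+q^3\log\Big(1+\frac{1}{q^3(\gamma+1/T)}\Big)\log^2T\Big).$$

A large constant multiple of this amount gives regret $O(k\log T)$, whereas a small constant multiple forces regret $T^{2/3}$. The cubic term comes from the Farey fractions of order $q$. If the coefficient condition is relaxed to invertibility, polylogarithmic memory no longer suffices. Already for $k=q=2$, the optimal deterministic regret with $S$ bits, for $S$ up to a small multiple of $T$, is $T/S$ within a factor $O(\log^2T)$.

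## Introduction

The autoregressive integrated moving average (ARIMA) model is a standard tool for time series forecasting. Its classical estimators work on the whole data set, and a main reason for learning it online is to avoid storing that data.

Liu et al. (2016) proposed two online algorithms for this purpose. Both predict from the last $k+m$ differenced observations, where $m$ is of order $\log(qT)/\gamma$. Here $e^{-\gamma}$ bounds the roots of the difference equation with coefficients $|\beta_1|,\dots,|\beta_q|$. ARIMA-ONS stores about $(k+m)^2$ numbers and aims at polylogarithmic regret. ARIMA-OGD stores about $k+m$ numbers and aims at regret near $\sqrt T$. The authors stress that the memory does not depend on the sample size, that $m$ is only logarithmic in $q$, and that they assume no explicit margin on $\beta$.

However, their window does grow with $T$, and it diverges as $\gamma\to0$. It is not clear whether these costs belong to the problem or only to windows, since a learner may keep any summary of the past.

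**Our Contributions.** We settle this question for the squared loss, bounded differenced series and adversarial noise. For $3\le q\le k\le T^{1/100}$, Theorem 1 gives the optimal memory up to absolute constants, for every $\gamma\in[0,1]$. Its two ends are as follows.

- When $\gamma\ge q^{-3}$, the optimum is $\Theta(k+m)$ words of $\log T$ bits. No summary is asymptotically smaller than the window of Liu et al.
- When $\gamma=0$, the optimum is $\Theta(k+q^3\log^2T)$ words. The margin can thus be removed, at a price that is cubic in $q$.

Theorem 2 gives a cubic lower bound for all $q\le k$, without the restriction $k\le T^{1/100}$. It also shows that invertibility alone does not permit polylogarithmic memory and polylogarithmic regret together.

Our lower bounds apply to deterministic learners, and to randomized learners whose memory state the adversary can see. They use dependent noise. This is allowed by the adversarial protocol of Liu et al., although their regret theorems assume independence.

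We next discuss related work, and then describe the setting and the algorithm. The theorems and their proofs follow.

## Related Work

Anava et al. (2013) introduced the window reduction for ARMA models with $\sum_j|\beta_j|<1-\varepsilon$. They also treated adversarial noise, with the generating model as comparator. Liu et al. (2016) extended the method to ARIMA, and Xie, Bijral, and Lavista Ferres (2016) used it under invertibility. These papers give no memory lower bounds.

For linear dynamical systems, spectral filtering replaces a long window by polylogarithmically many filters when the spectrum is real (Hazan, Singh, and Zhang 2017). For prediction with expert advice, memory lower bounds are known in stochastic, adaptive and deterministic settings (Srinivas et al. 2022; Peng and Rubinstein 2023; Woodruff, Zhang, and Zhou 2023). In those constructions the adversary controls each expert separately, while here one scalar sequence determines all the losses. An adversary who sees the state is called white-box (Ajtai et al. 2022).

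The closest work we know is that of Ran-Milo, Assos, and Hazan (2026), on noiseless linear systems with observed inputs. They bound the number of learned parameters in terms of the number of difficult modes, and prove a lower bound for predictors built from fixed linear filters. By contrast, our lower bounds count bits, allow arbitrary update rules, and in Theorem 1 match the upper bound including its logarithmic factors.

Several of our tools are borrowed. Farey fractions describe the eigenvalues of stochastic matrices (Karpelevich 1951; Ito 1997), and Lemma 1 is an elementary quantitative version of this geometry for signed coefficients. Recovering a Gram matrix from shift structure is the idea behind fast recursive least squares (Ljung, Morf, and Falconer 1978). Clustering nodes near a singularity goes back to Newman (1964). Comparing two independent draws given a memory state is a standard device, used recently for regression by Alvarez (2026).

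## Online ARIMA with Bounded Memory

### ARIMA Model

Let $Y_t=\nabla^dX_t$ be the differenced series, with $Y_t=\epsilon_t=0$ for $t\le0$. For a power series $F(z)=\sum_jF_jz^j$, write $(FY)_t=\sum_jF_jY_{t-j}$. With $\|Y\|^2=\sum_{t=1}^TY_t^2$, Parseval's identity gives

$$\|FY\|\le\sup_{|z|<1}|F(z)|\,\|Y\|.\tag{1}$$

The ARIMA$(k,d,q)$ model is $AY=B\epsilon$, where

$$A(z)=1-\sum_{j=1}^k\alpha_jz^j,\qquad B(z)=1+\sum_{j=1}^q\beta_jz^j.$$

As in Liu et al. (2016), the learner predicts $\tilde Y_t$, and the forecast of $X_t$ is $\tilde Y_t+\sum_{j<d}\nabla^jX_{t-1}$. The adversary fixes $(\alpha,\beta)$ in a given class and then chooses the noise round by round. The regret is

$$R_T=\sum_{t=1}^T(Y_t-\tilde Y_t)^2-\inf_{\alpha',\beta'}\sum_{t=1}^T\Big(Y_t-\sum_j\alpha'_jY_{t-j}-\sum_j\beta'_j\epsilon_{t-j}\Big)^2,\tag{2}$$

where the infimum is over the same class.

An *$S$-bit learner* has at most $2^S$ states. It predicts from $t$ and its state, and then updates the state from $t$, the state and $Y_t$. A randomized learner may also use fresh coins. Computation within a round and tables that do not depend on the data are free. The $d$ registers used for differencing are outside the learner and are not counted.

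Logarithms are natural, and $\mathrm i=\sqrt{-1}$.

### Farey Intervals

Let $a/b<a'/b'$ be consecutive reduced fractions with denominators at most $q$. We call $[\pi a/b,\pi a'/b']$ a *Farey interval*, and put $b_0=\min(b,b')$. It is classical that $a'b-ab'=1$ and $b+b'>q$. Moreover, each coprime pair with $b,b'\le q<b+b'$ occurs exactly once among the intervals in $[0,\pi]$.

For $\theta$ in this interval, define

$$g=b\theta/\pi-a,\qquad g'=a'-b'\theta/\pi,\qquad \mu(\theta)=2gg'.$$

Then $b'g+bg'=1$. If $s\in[0,1]$ is the relative position of $\theta$ in the interval, then $\mu=2s(1-s)/(bb')$. Hence $\mu$ is even, $\pi$-periodic, 1-Lipschitz and at most $1/2$. For $\delta>0$, put

$$\rho_\delta(\theta)=\delta+\frac{\mu(\theta)}q,\qquad N(\delta)=q^3\log\Big(1+\frac1{q^3\delta}\Big).$$

Let $\mathcal G$ be the union of the Farey intervals in $[0,\pi]$ with $b_0>q/2$.

### The Filter Bank Algorithm

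Algorithm 1 uses a finite set $W$ of nodes in the unit disc, with $0\in W$. It competes with a finite set $\mathcal F$ of filters, each approximated as $F_j\approx\sum_{w\in W}c_w(F)w^j$. These inputs are constructed in the next section. Only two registers per node are kept between rounds.

**Algorithm 1 (ARIMA-FB).** Set $u(w)=v(w)=0$ for all $w\in W$. For $t=1,\dots,T$:

1. For $w,w'\in W$, compute
$$G(w,w')=\frac{v(w)+v(w')-v(0)-ww'u(w)u(w')}{1-ww'}.$$
2. For $F\in\mathcal F$, compute
$$\hat L(F)=\operatorname{Re}\sum_{w,w'}c_w(F)c_{w'}(F)G(w,w'),\qquad \hat f(F)=-\operatorname{Re}\sum_wc_w(F)\,w\,u(w).$$
3. Clip each $\hat f(F)$ to $[-1,1]$, and predict their average with weights proportional to $e^{-\hat L(F)/8}$.
4. Receive $Y_t$. Set $u(w)\leftarrow wu(w)+Y_t$ and then $v(w)\leftarrow v(w)+Y_tu(w)$, rounding to $O(\log T)$ bits.

## Main Theoretical Results

We make the following assumptions.

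1. $\sum_j|\beta_j|e^{\gamma j}<1$ for a given $\gamma\in[0,1]$.
2. $|\alpha_j|\le3$ for all $j$.
3. $|Y_t|\le1$ for all $t$. The noise is otherwise arbitrary, and may depend on the learner's states so far.

For $\beta\neq0$, the dominant root $\lambda$ of the difference equation with coefficients $|\beta_j|$ is the positive solution of $\sum_j|\beta_j|\lambda^{-j}=1$. So Assumption 1 says that $\lambda<e^{-\gamma}$, and the case $\gamma=0$ is exactly the first assumption of Liu et al. Define

$$\Phi=k\log T+N(\gamma+1/T)\log^2T.$$

**Theorem 1.** *There are absolute constants $c,C,T_0>0$ such that the following hold under Assumptions 1–3 for all $T\ge T_0$.*

*(a) If $1\le q\le k\le T$, then Algorithm 1, with suitable inputs, uses at most $C\Phi$ bits and guarantees $R_T\le Ck\log T$.*

*(b) If $3\le q\le k\le T^{1/100}$, then every learner with at most $c\Phi$ bits has $\mathbb E R_T\ge T^{2/3}$ against some adversary whose noise has mean zero and satisfies $|\epsilon_t|\le2$.*

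The lower bound uses two definitions. First, a real filter $h=\sum_{j\ge1}h_jz^j$ with $\sum_j|h_j|\le1$ is *admissible* if $hB$ is a polynomial of degree at most $k$ for some $B$ in the class with all $|\beta_j|\le2$.

Second, let $x$ be uniform on $[-1,1]^\ell$, and let $M$ be a possibly randomized function of $x$ with at most $2^S$ values. Let $x'$ be a conditionally independent copy of $x$ given $M$. We call $(x,x')$ a pair of *$S$-bit twins*.

*Proof.* We use Lemmas 1–6, which are stated and proved below. Steps 1 and 2 give (a), and Steps 3 and 4 give (b).

**Step 1: Damping the comparators.** Since $\epsilon=(A/B)Y$, the comparator $(\alpha',\beta')$ in (2) has residuals $(P/B)Y$, where

$$P=A'B-(B'-1)A,\qquad P(0)=1,\qquad\deg P\le k+q.$$

Let $B_\tau(z)=B(e^{-\tau}z)$. For $|\zeta|\le1$ and $0<r\le1$, we have $|1-r\zeta|\ge r|1-\zeta|$, because $1-r\zeta=r(1-\zeta)+(1-r)$ and $\operatorname{Re}(1-\zeta)\ge0$. As $B$ has no zero in the closed unit disc, factoring it gives $|B/B_\tau|\le e^{q\tau}$ there. By (1),

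$$\|(P/B_\tau)Y\|^2\le e^{2q\tau}\|(P/B)Y\|^2.$$

The infimum in (2) is at most $T$, as the zero comparator shows. So replacing every $P/B$ by $P/B_\tau$ raises it by $O(q\tau T)$ whenever $q\tau=O(1)$. We take $\tau=1/T$.

**Step 2: A region without poles.** Put $\delta=\gamma+1/T$ and $\rho=\min\{\rho_\delta/4,(\log T)/k\}$. Let

$$\mathcal D_\rho=\{re^{\mathrm i\theta}:0\le r\le e^{\rho(\theta)}\}.$$

On this region, $|P|\le3(1+3k)T^2$. We claim that $|B_\tau|\ge\delta/4$ there.

Write $B_\tau(z)=B^\circ(e^{-\delta}z)$, where the nonconstant coefficients of $B^\circ$ have absolute sum less than 1. For nonzero $z\in\mathcal D_\rho$, we have $e^{-\delta}z=e^{s+\mathrm i\theta}$ with $s\le\mu/(4q)-3\delta/4$. There are three cases.

- If $\mu\le q\delta$, then $s\le-\delta/2$, so $|B_\tau(z)|\ge1-e^{-\delta/2}\ge\delta/4$.
- If $\mu>q\delta$ and $s\le0$, then Lemma 1(a), applied to $B^\circ(e^s\,\cdot)$, gives $|B_\tau(z)|\ge\mu$.
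- If $\mu>q\delta$ and $s>0$, then Lemma 1(a), applied to $B^\circ$, gives $|B_\tau(z)|\ge\mu-(e^{qs}-1)\ge\mu/2$.

This proves the claim, so $|P/B_\tau|\le T^{O(1)}$ on $\mathcal D_\rho$.

By the same bounds, two of these filters differ on the unit disc by at most $T^{O(1)}$ times the distance between their parameters $(\alpha,\beta,\alpha',\beta')$. Hence a subset $\mathcal F$ of $T^{O(k)}$ of them approximates all of them within $T^{-2}$. By (1), restricting to $\mathcal F$ adds $O(1)$ to the best loss.

Lemma 2 gives $\int_0^{2\pi}d\theta/\rho=O(N(\delta)+k/\log T)$. Part (a) now follows from Lemma 3.

**Step 3: Many admissible filters.** For part (b), set $V=T^{1/300}$ and redefine $\delta=\gamma+V^{-10}$. Let $p=\lfloor(\log V)/C_1\rfloor$, with $C_1$ from Lemma 4.

Choose a maximal subset of $\mathcal G$ that is $1/p$-separated in the metric $d\theta/\rho_\delta$. The balls of radius $1/p$ around its points cover $\mathcal G$, so it has at least $\frac p2\int_{\mathcal G}d\theta/\rho_\delta$ points. Delete its first and last points, and call the remainder $Z$. Then $Z\cup(-Z)$ is $1/p$-separated on the circle. By Lemma 2 and $N(\delta)\ge\log(3/2)$, the size $n=|Z|$ satisfies, for large $T$,

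$$n=\Omega(N(\delta)\log T),\qquad n\le\pi pV^{10}\le V^{11}.$$

For $\theta\in Z$, define

$$w_\theta=e^{-8\rho_\delta(\theta)+\mathrm i\theta},\qquad h^\theta_j=V^{-10}\operatorname{Re}w_\theta^j\quad(j\ge1).$$

Then $\sum_j|h_j^\theta|\le1$. On $\mathcal G$ we have $b_0\ge2$ and $8\rho_\delta>\gamma+4\mu/b_0$. Thus Lemma 1(b) gives a polynomial $B$ in the class that vanishes at $1/w_\theta$ and $1/\bar w_\theta$. These are the two simple poles of $h^\theta$, which is bounded at infinity. So $h^\theta B$ is a polynomial of degree at most $q\le k$, and $h^\theta$ is admissible.

**Step 4: A small memory cannot track them all.** Let $\ell=\lceil V^{11}\rceil$, and let $Q$ be the $n\times\ell$ matrix with rows $(h^\theta_1,\dots,h^\theta_\ell)$. Given $y\in\mathbb R^Z$, choose $\theta$ with $|y_\theta|=\|y\|_\infty$. Form

$$\Pi(z)=z\prod_{w'}\frac{z-w'}{1-\bar w'z},$$

where $w'$ runs over all the points $w_{\theta'}$ and $\bar w_{\theta'}$, $\theta'\in Z$, except $w_\theta$ itself. The Taylor coefficients of $\Pi$ have Euclidean norm 1, and

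$$\sum_{j\ge1}\Pi_j\sum_{\theta'}y_{\theta'}h_j^{\theta'}=\tfrac12V^{-10}y_\theta\,\Pi(w_\theta).$$

Lemma 4 gives $|\Pi(w_\theta)|\ge1/V$. So the sequence $\sum_{\theta'}y_{\theta'}h^{\theta'}$ has norm at least $\frac12V^{-11}\|y\|_\infty$. Its tail beyond $\ell$ has norm at most $ne^{-8V}\|y\|_\infty$. For large $T$, therefore,

$$\|Q^\top y\|_2\ge\sigma\|y\|_2,\qquad\sigma=\frac{V^{-11}}{3\sqrt n}.$$

Suppose that $S\le n\log_2V-1$, and let $h$ be uniform among the $h^\theta$. By Lemma 5, every pair of $S$-bit twins independent of $h$ satisfies

$$\mathbb E\Big|\sum_{j\le\ell}h_j(x_j-x_j')\Big|\ge\frac1{2n}\cdot\frac{\sigma}{V\sqrt\ell}\ge\frac{V^{-34}}7.$$

This sum is the first coordinate of $H(x-x')$ in Lemma 6. That lemma, with $\Lambda=1$, gives expected regret $\Omega(TV^{-90})=\Omega(T^{0.7})$.

The same argument applies to the $k$ filters $z,\dots,z^k$. They are admissible with $B=1$, and their matrix has $\sigma=1$. Hence $\mathbb ER_T\ge T^{2/3}$ whenever $S\le\max(n,k)\log_2V-1$.

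It remains to check that $N(\delta)=\Omega(N(\gamma+1/T))$. If $\gamma\ge V^{-10}$, this follows from $\delta\le2\gamma$ and $N(2\gamma)\ge N(\gamma)/2$. Otherwise, $q^3\le V^9$ gives $N(\delta)\ge q^3\log(V/2)$, while $N(\gamma+1/T)\le q^3\log(1+T)$. ∎

We now prove the lemmas. The first two locate the roots allowed by Assumption 1, and they are the source of the exponent 3.

**Lemma 1.** *(a) If $\sum_j|\beta_j|\le1$, then $|B(e^{\mathrm i\theta})|\ge\mu(\theta)$.*

*(b) Suppose that $\theta$ lies in a Farey interval with $b_0\ge2$, and that $r>\gamma+4\mu(\theta)/b_0$. Then some real polynomial $B$ satisfying Assumption 1 vanishes at $e^{r\pm\mathrm i\theta}$.*

*Proof.* (a) We may assume $g,g'>0$. Every integer pair $(j,l)$ equals $n(b,a)+n'(b',a')$ for some integers $n,n'$, and then $j\theta/\pi-l=ng-n'g'$. If $1\le j\le q$, exactly one of $n,n'$ is positive, because $b+b'>q$. So $j\theta/\pi-l\notin(-g',g)$.

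Thus none of the points $\pm e^{\mathrm ij\theta}$, $1\le j\le q$, lies on the open arc from $e^{-\mathrm i\pi g'}$ to $e^{\mathrm i\pi g}$ through 1. The chord of this arc separates 1 from their convex hull, and the hull contains $1-B(e^{\mathrm i\theta})$. The distance from 1 to the line of the chord is

$$\cos\frac{\pi(g-g')}2-\cos\frac{\pi(g+g')}2=2\sin\frac{\pi g}2\sin\frac{\pi g'}2\ge2gg'.$$

(b) Here $0<g+g'\le1/2$. We have $1=\lambda e^{\mathrm i\pi g}+\lambda'e^{-\mathrm i\pi g'}$ with

$$\lambda=\frac{\sin\pi g'}{\sin\pi(g+g')},\qquad\lambda'=\frac{\sin\pi g}{\sin\pi(g+g')}.$$

These numbers are nonnegative, and

$$\lambda+\lambda'=\frac{\cos(\pi(g-g')/2)}{\cos(\pi(g+g')/2)}\le1+\frac{\pi^2gg'}{\sqrt2}\le e^{4\mu}.$$

The polynomial

$$B(z)=1-(-1)^a\lambda e^{-rb}z^b-(-1)^{a'}\lambda'e^{-rb'}z^{b'}$$

has the required roots, and $\sum_j|\beta_j|e^{\gamma j}\le e^{4\mu-(r-\gamma)b_0}<1$. ∎

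**Lemma 2.** *We have $\int_0^\pi d\theta/\rho_\delta=O(N(\delta))$. If $q\ge3$, then also $\int_{\mathcal G}d\theta/\rho_\delta=\Omega(N(\delta))$. The constants are absolute.*

*Proof.* One Farey interval contributes

$$\pi q\int_0^1\frac{ds}{\delta qbb'+2s(1-s)}=\Theta\Big(q\log\Big(1+\frac1{\delta qbb'}\Big)\Big).$$

There are at most $q^2$ intervals, and the numbers $1/(bb')$ sum to 1. Pad this list with zeros to length $q^2$. Concavity of the logarithm then gives the upper bound.

Each interval contributes $\Omega(N(\delta)/q^2)$, since $bb'\le q^2$. The intervals of $\mathcal G$ correspond to the coprime pairs in $(q/2,q]^2$. Coprime pairs have density $6/\pi^2$, and $(q-1,q)$ is such a pair for every $q\ge3$. So there are $\Omega(q^2)$ of them. ∎

**Lemma 3.** *Fix $D\ge1$. Let $\rho$ be a 1-Lipschitz function from the circle to $[1/(4T),1]$, and put $J=\int_0^{2\pi}d\theta/\rho$. Let $\mathcal F$ be a finite set of real filters with $F(0)=1$, each holomorphic near $\mathcal D_\rho$ and bounded by $T^D$ on it. Then Algorithm 1, with suitable nodes and coefficients, uses $O_D(J\log^2T)$ bits and has total loss at most*

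$$\min_{F\in\mathcal F}\|FY\|^2+8\log|\mathcal F|+O(1).$$

*Proof.* We first construct the nodes. Let $w(\theta)=e^{-\rho(\theta)-\mathrm i\theta}$. Cauchy's formula on the boundary of $\mathcal D_\rho$ gives $F_j=\int w(\theta)^j\,d\nu_F(\theta)$ for all $j\ge0$, where $\nu_F$ has total variation at most $2T^D$.

Cut the circle into $\lceil20J\rceil$ arcs, each with $\int d\theta/\rho\le1/20$. On one arc, fix $\theta_0$ and put $w_0=w(\theta_0)$. There $\log\rho$ varies by at most $1/20$, and $|dw/d\theta|\le\sqrt2$. Hence

$$|w(\theta)-w_0|\le\rho(\theta_0)/8\le(1-|w_0|)/4.$$

So $w(\theta)=w_0+(1-|w_0|)\xi$ with $|\xi|\le1/4$. Take an integer $p$, and for $0\le l<p$ put

$$\xi_l=\tfrac12e^{2\pi\mathrm il/p},\qquad\lambda_l(\xi)=\frac1p\sum_{n=0}^{p-1}(\xi/\xi_l)^n.$$

Then $\sum_l|\lambda_l(\xi)|\le2$, and $\varphi(\xi)=\sum_l\lambda_l(\xi)\varphi(\xi_l)$ for every polynomial $\varphi$ of degree less than $p$.

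The function $(w_0+(1-|w_0|)\xi)^j$ is bounded by 1 for $|\xi|\le1$. Its Taylor tail from degree $p$ is therefore at most $2^{1-p}$ for $|\xi|\le1/2$. So the interpolation formula holds for it with error at most $6\cdot2^{-p}$, for every $j$.

Let $W$ consist of 0 and the points $w_0+(1-|w_0|)\xi_l$ from all arcs. Choose $p=O_D(\log T)$ large enough, and integrate against $\nu_F$. We obtain $|W|=O_D(J\log T)$ and coefficients with

$$\Big|F_j-\sum_wc_w(F)w^j\Big|\le T^{-D-5},\qquad\sum_w|c_w(F)|\le4T^D,\qquad|w|\le1-\frac1{16T}.\tag{3}$$

Next consider the algorithm without rounding. After round $t$, its registers are $u_t(w)=\sum_jw^jY_{t-j}$ and $v_t(w)=\sum_{s\le t}Y_su_s(w)$. Summing the identity

$$(u_s(w)-Y_s)(u_s(w')-Y_s)=ww'u_{s-1}(w)u_{s-1}(w')$$

shows that the value $G(w,w')$ computed in round $t$ is $\sum_{s<t}u_s(w)u_s(w')$. By (3) and $|(FY)_s|\le T^{D+1}$, the values $\hat L(F)$ and $\hat f(F)$ are within $O(T^{-2})$ of

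$$L_{t-1}(F)=\sum_{s<t}(FY)_s^2\quad\text{and}\quad f_t(F)=Y_t-(FY)_t.$$

A rounding error of $\eta$ per update changes $u$ by at most $T\eta$ and $v$ by at most $2T^2\eta$. By (3), some $\eta=T^{-O_D(1)}$ preserves the accuracy $O(T^{-2})$. The registers are $O(T^2)$ in size, so each needs $O_D(\log T)$ bits.

The total loss is thus within $O(1)$ of that of the forecaster that uses the exact $L_{t-1}$ and $f_t$. For that forecaster we apply the usual exponential weights argument (Cesa-Bianchi and Lugosi 2006). The map $f\mapsto e^{-(Y_t-f)^2/8}$ is concave on $[-1,1]$, and clipping does not increase the loss. Hence

$$e^{-(Y_t-\tilde Y_t)^2/8}\ge\frac{\sum_Fe^{-L_t(F)/8}}{\sum_Fe^{-L_{t-1}(F)/8}}.$$

Multiplying over $t$ finishes the proof. ∎

**Lemma 4.** *Let $0<\delta\le2$ and $p\ge2$. Take angles on the circle that are $1/p$-separated in the metric $d\theta/\rho_\delta$, and form the points $e^{-8\rho_\delta(\theta)+\mathrm i\theta}$. For an absolute constant $C_1$, each such point $w$ satisfies*

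$$|w|\prod_{w'\ne w}\Big|\frac{w-w'}{1-\bar w'w}\Big|\ge e^{-C_1p}.$$

*Proof.* Let $\theta,\theta'$ be the angles of $w,w'$, let $\rho,\rho'$ be the values of $\rho_\delta$ there, and let $\Delta=|\theta-\theta'|$ be the arc distance. All the points have modulus at least $e^{-20}$, so

$$\Big|\frac{1-\bar w'w}{w-w'}\Big|^2=1+\frac{(1-|w|^2)(1-|w'|^2)}{|w-w'|^2}\le1+O\Big(\frac{\rho\rho'}{\Delta^2}\Big).$$

It suffices to show that the logarithms of these factors sum to $O(p)$. Since $\rho_\delta$ is 1-Lipschitz, separation implies that $\theta'$ is at arc distance at least $\rho'/(2p)$ from every other chosen angle.

If $\Delta\le\rho/2$, then $\rho/2\le\rho'\le3\rho/2$. The $j$-th such angle on either side of $\theta$ therefore has $\Delta\ge j\rho/(4p)$. These angles contribute at most $2\sum_j\log(1+O(p^2/j^2))=O(p)$.

If $\Delta>\rho/2$, let $I'$ be the open arc of length $\rho'/(2p)$ centered at $\theta'$. These arcs are disjoint, and $\rho+|t-\theta|\le4\Delta$ for $t\in I'$. Hence

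$$\frac{\rho\rho'}{\Delta^2}\le32p\int_{I'}\frac{\rho\,dt}{(\rho+|t-\theta|)^2}.$$

The right sides sum to at most $64p$. ∎

**Lemma 5.** *Let $Q$ be a real $n\times\ell$ matrix with $\|Q^\top y\|_2\ge\sigma\|y\|_2$ for all $y$, where $\sigma>0$. If $S\le n\log_2V-1$, then every pair of $S$-bit twins satisfies*

$$\Pr\Big[\|Q(x-x')\|_\infty>\frac{\sigma}{V\sqrt\ell}\Big]\ge\frac12.$$

*Proof.* We have $\det QQ^\top\ge\sigma^{2n}$. By the Cauchy–Binet formula, some $n\times n$ minor has modulus at least $(\sigma/\sqrt\ell)^n$. Conditioning on the coordinates outside this minor shows that $Qx$ has density at most $(\sqrt\ell/(2\sigma))^n$.

Thus $Qx$ lies in any fixed cube of half-side $\sigma/(V\sqrt\ell)$ with probability at most $V^{-n}$. Given $M=s$, this probability is at most $V^{-n}/\Pr[M=s]$. Center the cube at $Qx'$ and average over $s$. The result is at most $2^SV^{-n}\le1/2$. ∎

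The last lemma turns forgotten information into regret.

**Lemma 6.** *Let $q\le k$ and $2\ell\le T$. Let $h$ be a random admissible filter with $\sum_jh_j^2\le\Lambda$, and let $H=(h_{j+l-1})_{1\le j,l\le\ell}$. Suppose that $\mathbb E\|H(x-x')\|_2\ge\eta$ for every pair of $S$-bit twins independent of $h$, where $0<\eta\le\Lambda\ell$. Then every $S$-bit learner has*

$$\mathbb ER_T\ge\frac{T\eta^2}{512\Lambda\ell^2}$$

*against some adversary with $|Y_t|\le1$, $|\epsilon_t|\le2$ and $\mathbb E\epsilon_t=0$.*

*Proof.* Fix $h$ and its polynomial $B$ for the moment. Put $\kappa=\eta/(32\Lambda\ell)\le1/32$ and $A=(1-\kappa h)B$. Then $A$ has degree at most $k$, has constant term 1, and satisfies Assumption 2. This model generates any sequence $Y$ from the noise $\epsilon=(1-\kappa h)Y$, and $|Y_t|\le1$ for all $t$ implies $|\epsilon_t|\le2$. Using it as the comparator in (2) gives

$$R_T\ge\|Y-\tilde Y\|^2-\|Y\|^2+2\kappa\langle Y,hY\rangle-\kappa^2\|hY\|^2.\tag{4}$$

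The adversary plays $\lfloor T/(2\ell)\rfloor\ge T/(4\ell)$ epochs, followed by zeros. Each epoch proceeds as follows.

1. Draw $x$ uniformly from $[-1,1]^\ell$ and present $x_\ell,\dots,x_1$. Let $M$ be the learner's resulting state.
2. Draw $x'$ independently from the law of $x$ given $M$ and the state at the start of the epoch. Draw $y$ uniformly from $\{\pm1\}^\ell$.
3. Let $\xi$ be the sign of $y^\top H(x-x')$, with ties broken by a fair coin. Present $\xi y_1,\dots,\xi y_\ell$.

Given $M$, $y$ and the earlier epochs, the pair $(x,x')$ is exchangeable, so $\xi$ is a fair sign. Hence $\xi y$ is uniform and independent of $M$ and of the earlier epochs. This has two consequences.

First, each $Y_t$ has mean zero, is independent of the learner's current state, and has a law that does not depend on $h$. So $\mathbb E\epsilon_t=0$ and $\mathbb E\|Y-\tilde Y\|^2\ge\mathbb E\|Y\|^2$. By induction, the law of the state at each time does not depend on $h$ either.

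Second, two different entries of $Y$ are uncorrelated unless they lie in opposite halves of one epoch. Splitting $Y$ into first halves and second halves gives $\mathbb E\|hY\|^2\le2\Lambda T$. Also, each epoch contributes to $\mathbb E\langle Y,hY\rangle$ exactly

$$\mathbb E[\xi y^\top Hx]=\tfrac12\mathbb E|y^\top H(x-x')|\ge\tfrac14\mathbb E\|H(x-x')\|_2.$$

Here we used exchangeability and Khintchine's inequality, $\mathbb E|\langle a,y\rangle|\ge\|a\|_2/2$.

Since the law of the state at the start of each epoch does not depend on $h$, we may average over $h$ and apply the hypothesis. Some fixed $h$ therefore has $\mathbb E\langle Y,hY\rangle\ge T\eta/(16\ell)$. Substituting in (4) gives the claim. ∎

We can use the same adversary to treat large orders, and to test whether Assumption 1 can be weakened. Call a model *invertible* if $B$ has no zero in the closed unit disc.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for $2\le q\le k$ and integers $1\le S\le cT$.*

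*(a) Under Assumptions 1–3, if $S\le c\min\{q^3,1/\gamma\}$ (with $1/0=\infty$), then every $S$-bit learner has $\mathbb ER_T\ge cT/S$ against some adversary.*

*(b) Replace Assumption 1 by invertibility. Then every $S$-bit learner has $\mathbb ER_T\ge cT/S$ against some adversary, and some deterministic $S$-bit learner guarantees $R_T=O_{k,q}(T\log^2T/S)$.*

*Proof.* **Step 1: The filters.** Let $\ell=2^{12}S$, so that $2\ell\le T$ for small $c$. Put $w=e^{-1/\ell+\mathrm i\theta}$ and $h_j=\operatorname{Re}(w^j)/\ell$. Then $\sum_j|h_j|\le1$ and $\sum_jh_j^2\le1/\ell$. We claim that $h$ is admissible for all $\theta$ in a set $Z\subset[\pi/8,7\pi/8]$ of measure at least $\pi/2$.

In (b), take the whole interval and $B=(1-wz)(1-\bar wz)$.

In (a), remove the Farey intervals with $b_0\le q/16$. A denominator $b\le q/16$ belongs to at most $b$ fractions modulo 1. Each borders two intervals of length at most $2\pi/(bq)$, so the removed measure is at most $\pi/4$. On the remaining intervals, $4\mu/b_0\le2/b_0^3<2^{13}/q^3$. If $c\le2^{-26}$, then $q>16$, so $b_0\ge2$, and also $1/\ell\ge\gamma+2^{13}/q^3$. Lemma 1(b) now proves the claim.

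**Step 2: The lower bounds.** Let $(x,x')$ be $S$-bit twins, and put $\bar x=\mathbb E[x\mid M]$. Let $\bar x_s$ be its value when $M=s$. Jensen's inequality and Hoeffding's lemma give

$$\Pr[M=s]\,e^{\|\bar x_s\|_2^2}\le\mathbb Ee^{\langle\bar x_s,x\rangle}\le e^{\|\bar x_s\|_2^2/2}.$$

Taking logarithms and averaging over $s$ yields $\mathbb E\|\bar x\|_2^2\le2S$.

Draw $\theta$ uniformly from $Z$, independently of the twins. Put $a=(\operatorname{Re}w^j)_{1\le j\le\ell}$ and $U=\sum_jw^j(x_j-x_j')$. The $j$-th coordinate of $H(x-x')$ is $\operatorname{Re}(w^{j-1}U)/\ell$. For every phase $\phi$ we have $\sum_{j=1}^\ell\cos^2(j\theta+\phi)\ge\ell/2-2$, and $|w|^j\ge1/e$ for $j\le\ell$. Hence

$$\|a\|_2\ge\frac{\sqrt\ell}4,\qquad\|H(x-x')\|_2\ge\frac{|U|}{4\sqrt\ell}\ge\frac{|\langle a,x-x'\rangle|}{4\sqrt\ell}.$$

Conditioning on the signs of $x$ and applying Jensen's and Khintchine's inequalities gives $\mathbb E|\langle a,x\rangle|\ge\sqrt\ell/16$. The density of $\theta$ is at most $2/\pi$, so Parseval's identity gives $\mathbb E\langle a,\bar x\rangle^2\le2\mathbb E\|\bar x\|_2^2\le4S$. Therefore

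$$\mathbb E|\langle a,x-x'\rangle|\ge\mathbb E|\langle a,x-\bar x\rangle|\ge\frac{\sqrt\ell}{16}-2\sqrt S=\frac{\sqrt\ell}{32}.$$

Lemma 6, with $\Lambda=1/\ell$ and $\eta=1/128$, gives both lower bounds.

**Step 3: The upper bound.** Let $K$ be a large constant depending on $k$ and $q$. If $S<K\log^2T$, predicting zero suffices. Otherwise, repeat Step 1 of Theorem 1 with $\tau=K\log^2T/S\in[1/T,1]$, and take $\rho\equiv\tau/2$.

On $\mathcal D_\rho$ we have $|P|=O_{k,q}(1)$ and $|B_\tau|\ge(1-e^{-\tau/2})^q\ge(4T)^{-q}$. The parameters lie in a bounded set, so the approximation argument of Theorem 1 gives a set $\mathcal F$ of size $T^{O_{k,q}(1)}$. Lemma 3 uses $O_{k,q}(\tau^{-1}\log^2T)$ bits, which is at most $S$ for large $K$. The regret is $O_{k,q}(\tau T+\log T)=O_{k,q}(T\log^2T/S)$. ∎

**Remark.** In the range of Theorem 1(b), if $\gamma\ge q^{-3}$, then $\Phi=\Theta((k+\gamma^{-1}\log T)\log T)$. This is the size of the window of Liu et al. at logarithmic precision, so the number of stored words must grow with $T$ even for fixed orders and a fixed margin. Below $q^{-3}$, the dependence on $1/\gamma$ changes from linear to logarithmic. The reason is that Assumption 1 by itself keeps the roots at a distance of order at least $q^{-3}$ from the unit circle, except near the Farey angles.

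Algorithm 1 enumerates $T^{O(k)}$ filters in each round, and we make no claim that its running time is optimal. Our lower bounds do not cover $k<q$, independent zero-mean noise, or randomized learners with a hidden state.

## Conclusion

We determined, up to absolute constants, the memory that deterministic online ARIMA prediction requires under the coefficient condition of Liu et al. The result holds for the squared loss, bounded differenced series, adversarial noise and $3\le q\le k\le T^{1/100}$. In this setting, the autoregressive window has optimal size when the margin is at least $q^{-3}$. Without a margin, $\Theta(k\log T+q^3\log^3T)$ bits are necessary and sufficient. Under invertibility alone, even second-order models force regret $\Omega(T/S)$ on deterministic learners with $S\le cT$ bits.
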